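\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ccut}{C_{\rm cut}}
\newcommand{\Cd}{C_{\rm daf}}
\newcommand{\Cc}{C_{\rm caf}}
\newcommand{\Ct}{C_{\rm ts}}

\title{Sharp Worst-Case Gaps to the Cut-Set Bound and to Time Sharing for a Class of Diamond Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kang and Ulukus found the capacity of the discrete memoryless diamond channel with one noisy relay, one noiseless relay and rate-limited links to the receiver. It can lie below the cut-set bound, and it is achieved by superposing decode-and-forward (DAF) and compress-and-forward (CAF). We determine how large both effects can be over all finite alphabets. The capacity is always at least $3/4$ of the cut-set bound. It is at most $5/4$ times the rate of time sharing between single-letter DAF and CAF, and superposition at most doubles the rate that the noisy relay adds. All three constants are best possible. They are approached by one explicit family of channels with growing alphabets. The same family shows that, with $m$ relays whose outputs are independent given the input, the worst-case ratio of the capacity to the cut-set bound is exactly $1/m$.
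\end{abstract}

\section{Problem Statement and the Results}
In the diamond channel of Schein \cite{Schein}, a transmitter reaches a receiver through two relays. Kang and Ulukus \cite{KU} solved the case in which one relay observes the input itself and each relay has its own rate-limited link to the receiver. They showed by a binary example that the cut-set bound need not be tight. They also observed that their optimal scheme superposes DAF and CAF, as in \cite[Theorem 7]{CEG}. Their results do not say how far below the cut-set bound the capacity can be, or how much superposition can gain over alternating between DAF and CAF. This paper answers both questions.

Let $W(y|x)$ be a memoryless channel with finite alphabets $\mathcal X$ and $\mathcal Y$. The transmitter maps a uniform message to $X^n$. The noisy relay sends a function of $Y^n$ at rate $R_1$, and the noiseless relay sends a function of $X^n$ at rate $R_2$.\footnote{In \cite{KU} the second function is first written as a function of the message. The converse there treats it as a function of $X^n$, as we do.} The receiver decodes from the two indices. The capacity $C$ is the supremum of the message rates that are achievable with vanishing average error probability. Logarithms are to base $2$, and $x^+=\max\{x,0\}$.

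To a distribution $p(u,x)W(y|x)p(z|u,y)$ on finite alphabets we attach the \emph{triple}
\begin{equation}
T=I(U;Y)+H(X|U),\quad K=I(U;Y)+I(X;Z|U),\quad N=I(Y;Z|U,X).
\end{equation}
Note that $T-K=H(X|U,Z)$, $T\le H(X)$ and $K\le I(X;Y)$. By \cite[Theorem 1]{KU}, the rates $(R,R_1,R_2)$ are achievable if and only if some triple satisfies
\begin{equation}\label{ku}
R\le T,\qquad R_1\ge N,\qquad R_2\ge T-K,\qquad R_1+R_2\ge R+N.
\end{equation}
Define the \emph{value} of a triple as
\begin{equation}
\rho(T,K,N)=\min\{T,\ R_2+K,\ R_1+R_2-N\}.
\end{equation}
Lemma \ref{form} below restates (\ref{ku}) as $C=\sup\rho$.

The noisy relay decodes $U$ and compresses its observation to $Z$. We therefore call a triple a \emph{DAF triple} if $Z$ is constant and a \emph{CAF triple} if $U$ is constant. Let $\Cd$, $\Cc$ and $\Ct$ be the suprema of $\rho$ over the convex hulls of the DAF triples, of the CAF triples, and of both kinds together. Thus the time-sharing rate $\Ct$ allows partial decoding, any number of phases, any single-letter input distribution and quantizer in each phase, and pooling of the link rates across phases. The cut-set bound is
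\begin{equation}
\Ccut=\max_{p(x)}\ \min\{H(X),\ R_2+I(X;Y),\ R_1+R_2\}.
\end{equation}

\begin{Theo}\label{cut}
For all $W$, $R_1$ and $R_2$,
\begin{equation}
C\ge\Cd\ge\tfrac34\,\Ccut .
\end{equation}
The infimum of $C/\Ccut$ over all finite channels and link rates with $\Ccut>0$ is $3/4$.
\end{Theo}

When $R_2\le\log|\mathcal X|$, the noiseless relay alone delivers rate $R_2$. In that case $C-R_2$ is the rate added by the noisy relay.

\begin{Theo}\label{ts}
For all $W$, $R_1$ and $R_2$,
\begin{align}
C&\le\tfrac54\,\Ct,\label{54}\\
C-R_2&\le 2\,(\Ct-R_2)\qquad\text{if }R_2\le\log|\mathcal X|.\label{two}
\end{align}
Over all finite channels and link rates, neither $5/4$ nor $2$ can be replaced by a smaller constant.
\end{Theo}

The constant $3/4$ depends on one relay being noiseless. Consider instead $m$ relays and a memoryless channel $\prod_{k=1}^mW_k(y_k|x)$, where relay $k$ sends a function of $Y_k^n$ at rate $R_k$. The cut-set bound is now
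\begin{equation}
\Ccut=\max_{p(x)}\ \min_{\mathcal S\subseteq\{1,\dots,m\}}\Big[I(X;Y_{\mathcal S})+\sum_{k\notin\mathcal S}R_k\Big].
\end{equation}

\begin{Theo}\label{many}
For each $m\ge1$, the infimum of $C/\Ccut$ over all such networks with finite alphabets and $\Ccut>0$ is $1/m$. It is approached with identical channels $W_k$ and equal link rates.
\end{Theo}

\section{The Achievability}
In this section we prove the inequalities in Theorems \ref{cut} and \ref{ts}. The first lemma is implicit in the achievability proof of \cite{KU}, and a related reformulation appears in \cite{LC}.

\begin{Lem}\label{form}
$C$ is the supremum of $\rho$ over all triples, and also over their convex hull.
\end{Lem}
\begin{proof}
The conditions (\ref{ku}) imply $R\le\rho(T,K,N)$. Conversely, let $(T,K,N)$ lie in the convex hull and let $R$ be its value. If $R\le R_2$, the noiseless relay suffices, because $R\le T\le\log|\mathcal X|$.

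Otherwise let $\lambda=(R-R_2)/K\in(0,1]$. By (\ref{ku}) and time sharing, the rates $(T,K+N,T-K)$ are achievable. So are the rates $(T,0,T)$. Their mixture with weights $\lambda$ and $1-\lambda$ is
\begin{equation}
\big(T,\ \lambda(K+N),\ R_2+T-R\big),
\end{equation}
and $\lambda(K+N)\le R-R_2+N\le R_1$. In a code with these rates, split the index of the noiseless relay into parts of rates $R_2$ and $T-R$. Group the messages by the second part. The groups of at least half the average size contain at least half of the messages. Hence one of these groups has at most twice the original error probability. Keeping only that group achieves $(R,R_1,R_2)$.
\end{proof}

\begin{Lem}\label{daf}
Fix $p(u,x)$, and write $d=I(U;Y)$, $I=I(X;Y)$ and $T=d+H(X|U)$. If $R\le\min\{T,R_2+I,R_1+R_2\}$, then
\begin{equation}
\Cd\ge R-\tfrac14(R-d)^+ .
\end{equation}
\end{Lem}
\begin{proof}
Both $(T,d,0)$ and $(I,I,0)$ are DAF triples, the second with $U=X$. If $I\ge R$, the second has value at least $R$. Otherwise $d\le I<R$. Give weight $\lambda=(I-d)/(R-d)$ to the second triple and $1-\lambda$ to the first. The value of the mixture is at least
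\[
\min\{R-\lambda(R-I),\ R-(1-\lambda)(I-d)\}=R-\frac{(R-I)(I-d)}{R-d}\ge R-\frac{R-d}{4}.\qedhere
\]
\end{proof}

\emph{The inequality in Theorem \ref{cut}}: Apply Lemma \ref{daf} with $U$ constant, $R=\Ccut$, and an input distribution that attains $\Ccut$.

\emph{The inequalities in Theorem \ref{ts}}: Take any triple $(T,K,N)$ with value $R>0$, and let $d=I(U;Y)$. Conditioning on $U=u$ gives a CAF triple. The average of these triples over $u$ is $(T-d,K-d,N)$, so
\begin{equation}\label{caf}
\Cc\ge R-d.
\end{equation}
If $d\le R/5$, this gives $\Cc\ge4R/5$. If $d>R/5$, Lemma \ref{daf} gives $\Cd\ge4R/5$. This proves (\ref{54}), even with $\max\{\Cd,\Cc\}$ in place of $\Ct$.

For (\ref{two}) we need $2\Ct\ge R+R_2$. Since $\Ct\ge R_2$, we may assume that $\Ct<R$. The DAF triple $(T,d,0)$ has value at least $\min\{R,R_2+d\}$, so $\Ct\ge R_2+d$. By (\ref{caf}) we also have $\Ct\ge R-d$. Adding the two bounds completes the proof.

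\section{The Converse}
We now show that the three constants cannot be improved. The input will consist of a row address $a$ and a payload $b$. The output contains a hash constraint on $b$ in row $a$, together with independent decoys in other rows. A relay that has decoded $a$ can forward the true row cheaply. We will show that a relay facing many plausible rows can forward almost nothing useful.

\subsection{The Channel}
Fix integers $\alpha,\beta\ge0$ with $\gamma=\alpha+\beta\ge1$. Fix a finite-valued random state $S$, and functions $\sigma=\sigma(S)\in[0,\alpha]$ and $\tau=\tau(S)\in\{0,1,\dots,\beta\}$. Put $c=\E[\sigma+\tau]$. These parameters stay fixed while an integer $\ell$ tends to infinity.

The input is $X=(A,B)\in\{0,1\}^{\alpha\ell}\times\{0,1\}^{\beta\ell}$. Let $\mathcal G_\tau$ be an indexed family of at most $2^{2\beta\ell}$ maps $\{0,1\}^{\beta\ell}\to\{0,1\}^{\tau\ell}$ such that the values of a uniformly chosen member are uniform and pairwise independent \cite{CW}. For $\tau>0$, take the first $\tau\ell$ bits of the affine maps of the field with $2^{\beta\ell}$ elements. For $\tau=0$, take the single constant map, whose value we regard as zero.

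An output $y$ consists of a state and one row $y_a$ for every $a\in\{0,1\}^{\alpha\ell}$. Each row is either blank or a member of $\mathcal G_\tau$. Write $(a,b)\in y$ if $y_a$ is not blank and $y_a(b)=0$.

Define a reference distribution $\nu$ on outputs as follows. Draw $S$. Then, independently for each $a$, let row $a$ be uniform on $\mathcal G_\tau$ with probability $2^{-\sigma\ell}$ and blank otherwise. Every input $x$ satisfies $\nu(x\in Y|S)=2^{-(\sigma+\tau)\ell}$. The channel is
\begin{equation}\label{channel}
W(y|x)=\nu(y)\,2^{(\sigma+\tau)\ell}\,\one\{x\in y\}.
\end{equation}
Under $W$, the state is independent of the input. Given $(X,S)$, the rows are independent, and only row $A$ departs from its reference distribution. For every input distribution,
\begin{equation}\label{golden}
I(X;Y)+D(P_Y\|\nu)=c\ell .
\end{equation}

For $(t,r)\in[0,\alpha]\times[0,\beta]$, define
\begin{align}
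j(t,r)&=\min\{\sigma+\tau,\ t+\tau,\ t+r\},\\
J(t,r)&=\E_S\big[j(t,r)\big],\\
F(t,r)&=\E_S\big[j(t,r)\,\one\{t\le\sigma\ \text{ or }\ t+r\le\sigma+\tau\}\big].\label{F}
\end{align}
To interpret these, think of an input that uses $2^{t\ell}$ rows and $2^{r\ell}$ payloads in each row. The relay then has about $\ell J$ bits of information about the input. The indicator in $F$ selects the states in which few rows remain plausible.

\begin{Lem}\label{main}
The following holds for all sufficiently large $\ell$. For every input distribution there is a random point $(t,r)\in[0,\alpha]\times[0,\beta]$, which is a function of $X$, such that
\begin{align}
H(X)&\le\ell\,\E[t+r]+9\sqrt\ell,\label{mH}\\
I(X;Y)&\ge\ell\,\E J(t,r)-2,\label{mY}\\
I(X;Z)&\le\ell\,\E F(t,r)+11\sqrt\ell+2^{-\sqrt\ell/2}\,I(Y;Z|X)\label{mZ}
\end{align}
for every finite-valued $Z$ such that $X\to Y\to Z$ is a Markov chain. Moreover, $I(X;Y)\ge c\ell-2$ if $X$ is uniform.
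\end{Lem}

We use two standard facts. First, Jensen's inequality gives, for any random variable $\xi$,
\begin{equation}\label{plus}
\E\,\xi^+\le\log(1+\E\,2^{\xi}).
\end{equation}
Second, suppose that under $\nu$ and given $S$, the function $f(Y)$ is a sum of independent $[0,1]$-valued terms with total mean at most $1$. Since $2^x\le1+x$ on $[0,1]$, we have $\E_\nu2^f\le e$. The variational inequality $\E_Pf\le D(P\|\nu)+\log\E_\nu2^f$ then gives, for every distribution $P$,
\begin{equation}\label{dv}
\E_Pf\le D(P\|\nu)+2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{main}]
Let $p$ be the input distribution. Sums over inputs are taken over its support.

\emph{The input entropy}: Define
\begin{equation}
t_0=\min\Big\{\alpha,\frac1\ell\log\frac1{p(A)}\Big\},\qquad
r_0=\min\Big\{\beta,\frac1\ell\log\frac1{p(B|A)}\Big\},\qquad j_0=j(t_0,r_0).
\end{equation}
Let $\epsilon=4/\sqrt\ell$, $t=(t_0-\epsilon)^+$ and $r=(r_0-\epsilon)^+$. Then
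\begin{equation}\label{shift}
j(t,r)\le j_0\le j(t,r)+2\epsilon .
\end{equation}
Since $2^{-t_0\ell}=\max\{p(a),2^{-\alpha\ell}\}$ and $2^{-r_0\ell}=\max\{p(b|a),2^{-\beta\ell}\}$,
\begin{equation}\label{kraft}
\sum_a2^{-t_0\ell}\le2,\qquad\sum_{a,b}2^{-(t_0+r_0)\ell}\le4 .
\end{equation}
By Jensen's inequality, $H(X)\le\ell\,\E[t_0+r_0]+2$. This implies (\ref{mH}).

\emph{The information in $Y$}: Define the row weights and their sum by
\begin{equation}
w_a(y)=2^{(\sigma+\tau)\ell}\sum_{b:\,(a,b)\in y}p(a,b),\qquad w(y)=\sum_aw_a(y).
\end{equation}
Then $\Pr(A=a,Y=y)=\nu(y)w_a(y)$ and $P_Y(y)=\nu(y)w(y)$. The information density of $(X,Y)$ is therefore $\imath_Y=(\sigma+\tau)\ell-\log w(Y)$. Pairwise independence within row $A$, and independence of the other rows, give
\begin{equation}\label{weights}
\E[w_A|X,S]\le2^{(\sigma+\tau-t_0-r_0)\ell}+2^{(\sigma-t_0)\ell},\qquad\E[w-w_A|X,S]\le1 .
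\end{equation}
Hence $\E[w|X,S]\le3\cdot2^{(\sigma+\tau-j_0)\ell}$, and Jensen's inequality gives $I(X;Y)\ge\ell\,\E j_0-\log3$. Together with (\ref{shift}), this proves (\ref{mY}). For uniform $X$ we have $j_0=\sigma+\tau$, which proves the last assertion of the lemma.

We also need a bound in the other direction:
\begin{equation}\label{seven}
\E\,2^{\imath_Y-\ell j_0}\overset{1}{\le}\E\frac1w+\E\frac{2^{(\sigma-t_0)\ell}}{w_A}+\E\frac{2^{-(t_0+r_0)\ell}}{p(X)}\overset{2}{\le}1+2+4,
\end{equation}
where
\begin{enumerate}
\item bounds $2^{-\ell j_0}$ by the sum of its three possible values, and uses $w\ge w_A$ and $2^{\imath_Y}\le1/p(X)$;
\item follows from (\ref{kraft}) and the distributions of $Y$ and $(A,Y)$ given above. For the middle term, $w_a>0$ requires a non-blank row, so $\nu(w_a>0|S)\le2^{-\sigma\ell}$.
\end{enumerate}

\emph{The information in $Z$}: Let $\imath_Z=\log[P(Z|X)/P(Z)]$ and $N=I(Y;Z|X)$. By the Markov property,
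\begin{equation}
\E\,2^{\imath_Z-\imath_Y}\le\sum_{x,y,z}p(x)P(y)P(z|y)\frac{P(z|x)}{P(z)}=1 .
\end{equation}
Applying (\ref{plus}) to this bound and to (\ref{seven}), we obtain
\begin{equation}\label{four}
\E(\imath_Z-\ell j_0)^+\le1+3=4 .
\end{equation}

Let $\mathcal H$ be the event that $t_0>\sigma+\epsilon$ and $t_0+r_0>\sigma+\tau+\epsilon$. We show that $\imath_Z$ is rarely large on $\mathcal H$. Put $\delta=2^{-2\sqrt\ell}$. On $\mathcal H$, (\ref{weights}) gives $\E[w_A|X,S]\le2\delta^2$, so
\begin{equation}\label{heavy}
\Pr(\mathcal H,\ w_A>\delta)\le2\delta .
\end{equation}
For each $z$ of positive probability, let $\mathcal E_z=\{x:P(x|z)>p(x)/\delta\}$. Then $p(\mathcal E_z)\le\delta$, and $\imath_Z>2\sqrt\ell$ exactly when $X\in\mathcal E_Z$. Define
\begin{equation}
v_z(y)=\sum_a\one\{w_a(y)\le\delta\}\;2^{(\sigma+\tau)\ell}\sum_{b:\,(a,b)\in y,\ (a,b)\in\mathcal E_z}p(a,b).
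\end{equation}
Under $\nu$ and given $S$, the terms of the outer sum are independent. They lie in $[0,\delta]$, and their total mean is at most $p(\mathcal E_z)\le\delta$. Therefore
\begin{equation}\label{ev}
\frac{\E\,v_Z(Y)}{\delta}\overset{1}{\le}I(Y;Z)+D(P_Y\|\nu)+2\overset{2}{\le}N+\gamma\ell+2,
\end{equation}
where
\begin{enumerate}
\item is (\ref{dv}) with $f=v_z/\delta$ and $P=P_{Y|Z=z}$, averaged over $z$;
\item uses $I(Y;Z)=N+I(X;Z)\le N+I(X;Y)$, the identity (\ref{golden}), and $c\le\gamma$.
\end{enumerate}
The Markov property and Bayes' rule give
\begin{equation}
\Pr(X\in\mathcal E_Z,\ w_A\le\delta\,|\,Y,Z)=\frac{v_Z(Y)}{w(Y)} .
\end{equation}
Also $\Pr(w<\sqrt\delta)\le\sqrt\delta$, because $P_Y=\nu w$. Combining these facts with (\ref{heavy}) and (\ref{ev}),
\begin{equation}\label{rare}
\Pr(\mathcal H,\ \imath_Z>2\sqrt\ell)\le2\delta+\sqrt\delta+\frac{\E\,v_Z(Y)}{\sqrt\delta}\le2^{-\sqrt\ell}(N+\gamma\ell+5).
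\end{equation}

Since $0\le j_0\le\gamma$, we have the pointwise bound
\begin{equation}\label{pointwise}
\imath_Z\le(\imath_Z-\ell j_0)^++\ell j_0\one_{\mathcal H^c}+2\sqrt\ell+\gamma\ell\,\one\{\mathcal H,\ \imath_Z>2\sqrt\ell\}.
\end{equation}
On $\mathcal H^c$, either $t\le\sigma$ or $t+r\le\sigma+\tau$. As $S$ is independent of $X$, (\ref{shift}) gives $\E[j_0\one_{\mathcal H^c}]\le\E F(t,r)+2\epsilon$. Taking expectations in (\ref{pointwise}) and using (\ref{four}) and (\ref{rare}),
\begin{equation}
I(X;Z)\le\ell\,\E F(t,r)+10\sqrt\ell+4+\gamma\ell\,2^{-\sqrt\ell}(N+\gamma\ell+5).
\end{equation}
This implies (\ref{mZ}) once $\ell$ exceeds a threshold that depends only on $\gamma$.
\end{proof}

\subsection{Bounds on the Rates}
Fix $\kappa\ge0$. With all suprema taken over $(t,r)\in[0,\alpha]\times[0,\beta]$, let
\begin{align}
\Gamma&=\sup\,\big[(1+\kappa)(c-J)+F+\kappa(t+r)\big],\\
\Gamma_{\rm daf}&=\sup\,\big[(1+\kappa)(c-J)+\kappa(t+r)\big],\\
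\Gamma_{\rm caf}&=\sup\,\big[F+\kappa(t+r)\big],
\end{align}
and let $\Gamma_{\rm ts}=\max\{\Gamma_{\rm daf},\Gamma_{\rm caf}\}$.

\begin{Lem}\label{rates}
For the channel (\ref{channel}) with $R_1,R_2\le2^{\sqrt\ell/2}$,
\begin{equation}\label{upper}
(1+\kappa)\,C\le R_2+\ell\,\Gamma+O(\sqrt\ell).
\end{equation}
The same bound holds with any one of the subscripts ${\rm daf}$, ${\rm caf}$, ${\rm ts}$ on both $C$ and $\Gamma$. If $R_1\ge4\gamma\ell$ and $\ell$ is large, then
\begin{equation}\label{lower}
C\ge\min\{(\E\sigma+\beta)\ell,\ R_2+c\ell\}-2 .
\end{equation}
\end{Lem}
\begin{proof}
Every triple satisfies
\begin{equation}\label{split}
K+\kappa T=(1+\kappa)I(U;Y)+I(X;Z|U)+\kappa H(X|U).
\end{equation}
By (\ref{golden}), $I(U;Y)\le c\ell-I(X;Y|U)$. Apply Lemma \ref{main} given each value of $U$, and average. This gives
\begin{equation}\label{linear}
K+\kappa T\le\ell\,\Gamma+O(\sqrt\ell)+2^{-\sqrt\ell/2}N,
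\end{equation}
uniformly over triples. For a DAF triple the second term of (\ref{split}) vanishes, so $\Gamma$ may be replaced by $\Gamma_{\rm daf}$. For a CAF triple the first term vanishes, so $\Gamma$ may be replaced by $\Gamma_{\rm caf}$. These bounds are linear in the triple and hence extend to convex hulls. Any point with value $R\ge0$ has $N\le R_1+R_2$ and $(1+\kappa)R\le R_2+K+\kappa T$. This proves all the upper bounds.

For (\ref{lower}), take $X$ uniform, $U=A$ and $Z=(S,Y_A)$. Given $(A,S)$, the other rows are independent of $(B,Y_A)$. Thus $I(X;Z|U)=I(X;Y|U)$, and $K=I(X;Y)\ge c\ell-2$.

Given $(X,S)$, the row $Y_A$ has density at most $2^{\tau\ell}$ with respect to the uniform distribution on $\mathcal G_\tau$. Hence $I(X;Z|U)\le\ell\,\E\tau$, and
\[
T=K-I(X;Z|U)+\beta\ell\ge(\E\sigma+\beta)\ell-2 .
\]
Finally, $N\le H(Z)\le H(S)+2\beta\ell\le R_1-c\ell$ for large $\ell$. Lemma \ref{form} gives (\ref{lower}).
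\end{proof}

\subsection{The Three Constants}
\emph{The constant $3/4$}: Take $\alpha=2$, $\beta=0$, $\sigma\equiv1$, $\tau\equiv0$ and $R_1=R_2=\ell$. The uniform input gives $\Ccut\ge2\ell-2$. Here $c=1$, $J=\min\{1,t\}$ and $F=t\,\one\{t\le1\}$. With $\kappa=1$, the expression that defines $\Gamma$ equals $2$ for $t\le1$ and equals $t$ for $1<t\le2$. So $\Gamma=2$, and
\begin{equation}\label{ex1}
C\le\tfrac32\ell+O(\sqrt\ell).
\end{equation}
Letting $\ell\to\infty$ completes the proof of Theorem \ref{cut}.

\medskip
\emph{The constant $5/4$}: Here the state will carry information about the payload only when it carries relatively little about the address. Take $\alpha=2$, $\beta=4$, $R_1=24\ell$ and $R_2=2\ell$. For $\omega$ uniform on $[0,1]$, let
\begin{equation}
\tau=3\cdot\one\{\omega>1/3\},\qquad\bar\sigma(\omega)=\frac{\min\{2,\ 3-3\omega\}}{1+\omega}.
\end{equation}
The function $\bar\sigma$ is continuous and strictly decreasing from $2$ to $0$. Its mean is
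\begin{equation}
\E\bar\sigma=2\ln\frac43+6\ln\frac32-2=\ln\frac{81}{4}-2>1,
\end{equation}
because $e^3<20.1$. Hence there is a step function $\sigma(\omega)$ with $0\le\sigma\le\bar\sigma$ and $\E\sigma=1$. Let the state be $S=(\sigma,\tau)$, which takes finitely many values. Then $\E\tau=2$ and $c=3$, and (\ref{lower}) gives
\begin{equation}\label{ex2}
C\ge5\ell-2 .
\end{equation}
We claim that $\Gamma_{\rm ts}\le6$ for $\kappa=1$. Write $\theta=t+r$.

The bound $\Gamma_{\rm daf}\le6$ is equivalent to $J\ge\theta/2$. Since $J$ is concave, it suffices to check the four corners of the rectangle:
\begin{equation}
J(0,0)=0,\qquad J(2,0)\ge\E\sigma=1,\qquad J(0,4)=\E\tau=2,\qquad J(2,4)=3 .
\end{equation}

The bound $\Gamma_{\rm caf}\le6$ says that $F+\theta\le6$. The integrand in (\ref{F}) is nondecreasing in $\sigma$, so we may replace $\sigma$ by $\bar\sigma$. There are three cases.
\begin{enumerate}
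\item Suppose that $\theta\le3$. Then $F\le\theta$ suffices.

\item Suppose that $r\ge3$. Since $\tau\le3$, the event in (\ref{F}) reduces to $t\le\bar\sigma$. This is the event $\omega\le\omega_0$, where $\bar\sigma(\omega_0)=t$, that is, $t(1+\omega_0)=2-(3\omega_0-1)^+$. Using $j\le t+\tau$,
\begin{equation}
F\le t\omega_0+(3\omega_0-1)^+=2-t .
\end{equation}
Therefore $F+\theta\le2+r\le6$.

\item Suppose that $r<3$ and $\theta>3$. Then $\theta<5$. The range $\omega\le1/3$ contributes at most $2/3$ to $F$, because $j\le2$ there. For $\omega>1/3$, either alternative in (\ref{F}) implies
\begin{equation}
\theta\le\bar\sigma+3=\frac6{1+\omega}.
\end{equation}
Since $j\le\theta$, this range contributes at most $\theta(6/\theta-4/3)^+$. Therefore
\begin{equation}
F+\theta\le\tfrac23+\max\{\theta,\ 6-\theta/3\}<6 .
\end{equation}
\end{enumerate}
This proves the claim, and Lemma \ref{rates} gives $\Ct\le4\ell+O(\sqrt\ell)$. By (\ref{ex2}) and (\ref{54}), $C/\Ct\to5/4$ as $\ell\to\infty$.

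\medskip
\emph{The constant $2$}: Fix an integer $k\ge2$. Take $\alpha=k$, $\beta=k^2$ and $\tau\equiv1$. Let $\sigma=k$ with probability $1/k$ and $\sigma=0$ otherwise, so that $c=2$. Take $R_1=4\gamma\ell$ and $R_2=(k^2-1)\ell$. By (\ref{lower}),
\begin{equation}
C-R_2\ge2\ell-2 .
\end{equation}
Let $\kappa=1/k^2$ and $\theta=t+r$, so that $\kappa\theta\le1+1/k$. We claim that $\Gamma_{\rm ts}\le2+2/k$.
\begin{enumerate}
\item Consider $\Gamma_{\rm daf}$. If $\theta\ge1$, then $J\ge1$ and the expression is at most $2+\kappa+1/k$. If $\theta<1$, then $J=\theta$ and the expression is at most $2+2\kappa$.
\item Consider $\Gamma_{\rm caf}$. If $\theta\le k+1$, then $F\le2$ and $\kappa\theta\le2/k$. If $\theta>k+1$, the event in (\ref{F}) reduces to $t\le\sigma$. Then $F\le1$ when $t=0$, and $F\le(k+1)/k$ when $t>0$.
\end{enumerate}
In each case the claim holds. Lemma \ref{rates} now gives
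\begin{equation}
\Ct-R_2\le\frac{(2+2/k)\ell-\kappa R_2}{1+\kappa}+O(\sqrt\ell)\le\Big(1+\frac2k\Big)\ell+O(\sqrt\ell).
\end{equation}
Letting $\ell\to\infty$ and then $k\to\infty$ completes the proof of Theorem \ref{ts}.

\section{Several Noisy Relays}
We prove Theorem \ref{many}.

\emph{Achievability}: Let $C_k$ be the capacity of $W_k$. Relay $k$ alone achieves $\min\{C_k,R_k\}$. Conditional independence gives $I(X;Y_{\mathcal S})\le\sum_{k\in\mathcal S}C_k$. The cut $\mathcal S=\{k:C_k\le R_k\}$ therefore shows that
\begin{equation}
\Ccut\le\sum_{k=1}^m\min\{C_k,R_k\}\le mC .
\end{equation}

\emph{The network}: Let every $W_k$ be the channel (\ref{channel}) with $\alpha=m$, $\beta=0$, $\sigma\equiv1$ and $\tau\equiv0$. Each output is a list that contains $X$ and contains every other input independently with probability $2^{-\ell}$. The intersection of $s\le m$ such lists has mean size at most $2\cdot2^{(m-s)\ell}$. For uniform $X$ this gives $I(X;Y_{\mathcal S})\ge|\mathcal S|\ell-1$. Hence $\Ccut\ge m\ell-1$ when every $R_k$ equals $\ell$.

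We will show that, for arbitrary link rates,
\begin{equation}\label{logbound}
C\le\ell+\sum_{k=1}^m\big[1+\log(R_k+\ell+2)\big].
\end{equation}
With $R_k=\ell$ and $\ell\to\infty$, this gives $C/\Ccut\to1/m$.

\emph{A single-letter inequality}: Let $Y$ and $Y'$ each have conditional distribution $W$ given $X$. Let $V$ be finite-valued, and let $Y'$ be independent of $(V,Y)$ given $X$. We claim that
\begin{equation}\label{single}
H(X|V,Y)-H(X|V,Y')\le1+\log\big(I(V;Y|X)+\ell+2\big).
\end{equation}
Put $q_v(x)=\min\{1,2^\ell p(x|v)\}$, $f_v(y)=\sum_{x\in y}q_v(x)$ and $\Lambda=\E\log(1/q_V(X))$. Then
\begin{equation}
H(X|V,Y)\overset{1}{\le}\Lambda+\E\log f_V(Y)\overset{2}{\le}\Lambda+\log\big(I(V;Y|X)+\ell+2\big),
\end{equation}
where
\begin{enumerate}
\item holds because $q_v(x)/f_v(y)$ is a probability distribution on $x\in y$;
\item follows from Jensen's inequality and (\ref{dv}) with $f=f_v$ and $P=P_{Y|V=v}$. By convexity, the average of $D(P_{Y|V}\|\nu)$ is at most the average of $D(P_{Y|V,X}\|\nu)$, which equals $I(V;Y|X)+\ell$.
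\end{enumerate}
Next let $w=P(Y'|V)/\nu(Y')$, so that $\E[1/w]\le1$. Bayes' rule gives $2^\ell p(X|V)=w\,P(X|V,Y')$. Therefore
\begin{equation}
\log\frac1{q_V(X)}\le\log\frac1{P(X|V,Y')}+\Big(\log\frac1w\Big)^+ .
\end{equation}
By (\ref{plus}), $\Lambda\le H(X|V,Y')+1$. This proves (\ref{single}).

\emph{Converse}: Consider a code of rate $R$, and let $G_k$ be the index sent by relay $k$. Give the receiver one more output sequence $\tilde Y^n$ of $W$, independent of the others given $X^n$. Fano's inequality, conditional independence and (\ref{golden}) give
\begin{equation}\label{fano}
nR-o(n)\le I(X^n;\tilde Y^n,G_1,\dots,G_m)\le n\ell+\sum_{k=1}^mI(X^n;G_k|\tilde Y^n).
\end{equation}
Fix $k$, and write $G=G_k$ and $Y^n=Y_k^n$. Following \cite{EGN,GLL}, define $V_i=(G,Y^{i-1},\tilde Y_{i+1}^n)$, where $i$ is the time index. Then
\begin{align}
I(X^n;G|\tilde Y^n)&\overset{1}{=}I(X^n;\tilde Y^n|G)-I(X^n;Y^n|G)\nonumber\\
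&\overset{2}{=}\sum_{i=1}^n\big[I(X^n;\tilde Y_i|V_i)-I(X^n;Y_i|V_i)\big]\nonumber\\
&\overset{3}{\le}\sum_{i=1}^n\big[H(X_i|V_i,Y_i)-H(X_i|V_i,\tilde Y_i)\big]\nonumber\\
&\overset{4}{\le}n+n\log\big(H(G)/n+\ell+2\big),
\end{align}
where
\begin{enumerate}
\item uses $I(X^n;\tilde Y^n)=I(X^n;Y^n)=I(X^n;G)+I(X^n;Y^n|G)$;
\item telescopes the sequence $I(X^n;Y^i,\tilde Y_{i+1}^n|G)$, $0\le i\le n$;
\item uses $I(X^n;\tilde Y_i|V_i)=I(X_i;\tilde Y_i|V_i)$ and $I(X^n;Y_i|V_i)\ge I(X_i;Y_i|V_i)$;
\item follows from (\ref{single}) and Jensen's inequality, because the memoryless property gives
\[
\sum_iI(V_i;Y_i|X_i)\le\sum_iI(G;Y_i|X^n,Y^{i-1})\le H(G).
\]
\end{enumerate}
Substituting into (\ref{fano}) and letting $n\to\infty$ proves (\ref{logbound}), and with it Theorem \ref{many}.

\section{Remarks}
\begin{enumerate}
\item The example in \cite{KU} gives $C<\Ccut$ without estimating the difference. Strict gaps for relay channels were shown earlier by Zhang \cite{Zhang} and by Aleksic, Razaghi and Yu \cite{ARY}. For two relays with independent noises, bounds that improve on the cut-set bound are due to Wu, \"Ozg\"ur, Peleg and Shamai \cite{WOPS} and, most recently, to G\"und\"uz, Liu and Liu \cite{GLL}, who adapt the method of El Gamal, Gohari and Nair \cite{EGN}. The single-letterization in Section 4 is that method. Our contribution there is the channel and the inequality (\ref{single}). Multiplicative approximations for Gaussian diamond networks appear in \cite{ND,NOF}. We know of no earlier determination of the worst-case ratio for the discrete classes considered here.

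Theorem \ref{cut} also gives the additive bound $\Ccut-C\le\frac14\log|\mathcal X|$. The example (\ref{ex1}) meets it to first order, and continues to do so when $R_1$ is raised from $\ell$ to $2^{\sqrt\ell/2}$.

\item The combination of DAF and CAF is also optimal for a class of tree networks \cite{LC} and a class of state-dependent relay channels \cite{AG}. The quantities $H(X)-T$, $N$ and $K$ are the two communication rates and the key rate of two-round secret key generation \cite{Tyagi,LCV}. In that setting, Tyagi \cite{Tyagi} gave a source for which interaction helps, and Bafna, Ghazi, Golowich and Sudan \cite{BGGS} separated numbers of rounds with pointer-chasing sources. Our use of an address that selects one row borrows this pointer idea.

The additional difficulty here is that the transmitter chooses the input distribution. It can use so few addresses that a single-letter quantizer finds the true row. The random state prevents this from matching superposition. A block code conveys address information at the mean rate $\ell\,\E\sigma$, whereas a single-letter quantizer has to work with the state that actually occurs.

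\item Lemma \ref{rates} also gives the worst case for each scheme on its own. In both examples below, take $R_1=4\gamma\ell$.

For DAF, let $\alpha=0$, $\beta=2$, $\sigma\equiv0$, $\tau\equiv1$ and $R_2=\ell$. Then $C\ge2\ell-2$, while $\Gamma_{\rm daf}=2$ for $\kappa=1$. Together with Theorem \ref{cut}, this shows that $\sup C/\Cd=4/3$.

For CAF, let $\alpha=2^k$, $\beta=0$, $\tau\equiv0$ and $R_2=0$. Let $\sigma=2^i$ with probability $2^{-i}$ for $1\le i\le k$, and $\sigma=0$ otherwise. Then $C\ge k\ell-2$, while $\Gamma_{\rm caf}=\sup_tt\Pr(\sigma\ge t)\le2$ for $\kappa=0$. So $C/\Cc$ is unbounded.

\item Our constants are extremal over all finite alphabets, and the output alphabets in the examples are very large. We have not determined the best constants for any fixed alphabet size.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Schein}
B.~E. Schein. {\em Distributed Coordination in Network Information Theory}. PhD thesis, Massachusetts Institute of Technology, 2001.

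\bibitem{KU}
W.~Kang and S.~Ulukus. Capacity of a class of diamond channels. arXiv:0808.0948, 2008.

\bibitem{CEG}
T.~M. Cover and A.~El~Gamal. Capacity theorems for the relay channel. {\em IEEE Trans. Inform. Theory}, 25:572--584, 1979.

\bibitem{LC}
S.-H. Lee and S.-Y. Chung. Capacity of a class of multicast tree networks. arXiv:1005.2710, 2010.

\bibitem{CW}
J.~L. Carter and M.~N. Wegman. Universal classes of hash functions. {\em J. Comput. System Sci.}, 18:143--154, 1979.

\bibitem{EGN}
A.~El~Gamal, A.~Gohari, and C.~Nair. A strengthened cutset upper bound on the capacity of the relay channel and applications. {\em IEEE Trans. Inform. Theory}, 68, 2022.

\bibitem{GLL}
D.~G\"und\"uz, Y.~Liu, and Y.~Liu. An improved upper bound on the capacity of the primitive diamond relay channel. arXiv:2610.12034, 2026.

\bibitem{Zhang}
Z.~Zhang. Partial converse for a relay channel. {\em IEEE Trans. Inform. Theory}, 34, 1988.

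\bibitem{ARY}
M.~Aleksic, P.~Razaghi, and W.~Yu. Capacity of a class of modulo-sum relay channels. arXiv:0704.3591, 2007.

\bibitem{WOPS}
X.~Wu, A.~\"Ozg\"ur, M.~Peleg, and S.~Shamai. New upper bounds on the capacity of primitive diamond relay channels. In {\em Proc. IEEE Information Theory Workshop}, 2019.

\bibitem{ND}
U.~Niesen and S.~Diggavi. The approximate capacity of the Gaussian $N$-relay diamond network. arXiv:1008.3813, 2010.

\bibitem{NOF}
C.~Nazaroglu, A.~\"Ozg\"ur, and C.~Fragouli. Wireless network simplification: the Gaussian $N$-relay diamond network. arXiv:1103.2046, 2011.

\bibitem{AG}
I.~E. Aguerri and D.~G\"und\"uz. Capacity of a class of state-dependent orthogonal relay channels. {\em IEEE Trans. Inform. Theory}, 62, 2016.

\bibitem{Tyagi}
H.~Tyagi. Common information and secret key capacity. {\em IEEE Trans. Inform. Theory}, 59, 2013.

\bibitem{LCV}
J.~Liu, P.~Cuff, and S.~Verd\'u. Secret key generation with limited interaction. {\em IEEE Trans. Inform. Theory}, 63, 2017.

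\bibitem{BGGS}
M.~Bafna, B.~Ghazi, N.~Golowich, and M.~Sudan. Communication-rounds tradeoffs for common randomness and secret key generation. In {\em Proc. ACM--SIAM Symposium on Discrete Algorithms}, 2019.

\end{thebibliography}
\end{document}
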